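# Uniformly Optimal Simulation Budget Allocation for Subset Selection on Fine Regular Grids Using Convex Quadratic Metamodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking and selection problem of choosing the best $m$ of $t$ equally spaced designs when the mean performance is a convex quadratic and the noise is normal with a common variance. Regression-based allocation rules devote the whole budget to one key comparison. We ask whether the probability of falsely selecting the subset can decay at the large deviations rate of that single comparison. No consistent procedure exceeds this rate. For $t\ge50$ and $m\le t/2-1$, we give one explicit sequential procedure that attains it at every convex quadratic with a unique optimal subset. These include quadratics at which no static allocation attains it, even one tuned to the true means. The procedure uses no knowledge of the means, the variance or the budget. The range of $m$ is sharp: for $(t-1)/2\le m\le t-2$, no procedure that samples without knowing the budget has this property.

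**Keywords:** Simulation optimization; ranking and selection; OCBA; regression; large deviations.

## 1 Introduction

Simulation is often the only practical way to compare the designs of a stochastic system, and each replication can be costly. Fixed-budget ranking and selection (R&S) asks how to spend $n$ replications so that the probability of false selection ($PFS$) is small. The usual asymptotic criterion is the exponential rate at which $PFS$ decays.

The optimal computing budget allocation (OCBA) approach of Chen et al. (2000), and its large deviations form in Glynn and Juneja (2004), optimize a static allocation for known means. Brantley et al. (2013) combined this approach with a quadratic metamodel. Gao et al. (2019) extended it to the selection of the top-$m$ designs. Their OCBA-mr rule finds the comparison most likely to go wrong and uses the allocation that is best for that comparison alone.

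Two obstacles separate the rate of this key comparison from the rate of $PFS$. First, the other comparisons must also come out right. When the midpoint of the key pair lies in the middle half of the domain, Theorems 1 and 2 of Gao et al. (2019) give positive weight to only two designs, and two designs cannot locate the minimum of a quadratic. Second, the key comparison is unknown, and mistakes in learning it count toward $PFS$.

The second obstacle is known to be severe. Wu and Zhou (2018) and Li and Wan (2026) showed that procedures which learn the optimal static allocation can have rate zero. Building on Degenne (2023), Goldberger (2026) proved that with three or more unstructured alternatives no procedure matches the best static rate on every instance. A uniformly optimal procedure does exist for two normal alternatives with known variances (Kaufmann et al., 2016), but there the best allocation does not depend on the means. Komiyama et al. (2022) obtained optimal rates in a minimax sense.

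The closest positive result for our problem is that of Cheshire et al. (2021). They locate the sign change of a sequence of means at a rate that is optimal up to a constant factor, with bounds that differ by a factor of 48. Their method can be applied to the slopes of a convex quadratic, but it does not give the exact rate.

This paper asks whether the key-comparison rate can be attained at all. We assume equally spaced designs, a convex quadratic mean, and normal noise with a common variance. We first show that this rate is an upper bound for every consistent procedure, and that static allocations can fall strictly short of it. Our main contribution is a sequential procedure that attains it on every instance when $t\ge50$ and $m\le t/2-1$. In that range, neither obstacle costs anything in the exponent.

For $t\ge50$ and larger $m$, the procedure still attains the bound whenever the optimal subset contains neither end design. We also show that the restriction on $m$ is sharp for procedures that do not know the budget, apart from the two-answer case $m=t-1$.

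Section 2 formulates the problem and states the bound and the main theorem. Section 3 treats large subsets and nonconvex responses. Section 4 gives the algorithm, Section 5 works through an example, and Section 6 concludes. The proofs are in the Supplement.

## 2 Uniformly Optimal Subset Selection Strategy

### 2.1 Problem formulation

Smaller means are better. Let $t\ge3$ and $1\le m\le t-1$. After an affine change of the design variable, we use the following notation.

- $L=(t-1)/2$: half-width of the domain.
- $x_i=i-1-L$: location of design $i$, for $i=1,\dots,t$.
- $J=t-m$.
- $c_j=(x_j+x_{j+m})/2$: the $j$th *switch point*, for $j=1,\dots,J$.
- $S_k=\{k,\dots,k+m-1\}$: the $k$th candidate subset, for $k=1,\dots,J+1$.
- $\boldsymbol\alpha$: an allocation, that is, a probability vector on the designs.
- $\|e\|_{\boldsymbol\alpha}^2=\sum_i\alpha_ie(x_i)^2$, for a function $e$ on the designs.

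A replication at $x_i$ returns $f(x_i)+\varepsilon$, with independent $N(0,\sigma^2)$ noises. Here $f(x)=\beta_0+\beta_1x+\beta_2x^2$ with $\beta_2\ge0$.

The switch points have unit spacing, and $c_J=-c_1=L-m/2$. Since $f(x_{j+m})-f(x_j)=mf'(c_j)$, the top-$m$ set is unique exactly when $f'(c_j)\ne0$ for all $j$. Let $\mathcal F$ be the class of these convex quadratics. For $f\in\mathcal F$, the optimal subset is
$$S_o(f)=S_{k(f)},\qquad k(f)=1+\#\{j:f'(c_j)<0\}.$$
We call $f$ *interior* if $2\le k(f)\le J$, that is, if $S_o(f)$ contains neither design $1$ nor design $t$. We call $m$ *small* if $m\le t/2-1$.

Given a budget $n$, a *procedure* chooses designs sequentially, possibly at random, and returns a subset $\hat S$. Write $PFS_n(f)=\Pr_f\{\hat S\ne S_o(f)\}$. The procedure is

- *consistent* if $PFS_n(f)\to0$ for all $f\in\mathcal F$;
- *static* if its replication counts $n_i$ are nonrandom and $n_i/n$ converges;
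- *anytime* if its sampling decisions do not depend on $n$.

It *attains* the rate $R$ at $f$ if $\liminf_n-\frac1n\log PFS_n(f)\ge R$.

### 2.2 Rate bound under large deviations framework

We begin with a single comparison. Let $s_0=0$ for odd $t$ and $s_0=-1/2$ for even $t$, and put $\Gamma=(L^2-s_0^2)/4$. Let $\boldsymbol\alpha[s,\eta]$ place the weights $\eta/2$, $1/2$, $(1-\eta)/2$ at the locations $-L$, $s$, $L$.

Call $c_j$ *central* if $|c_j|\le L/2$. For $c_j\ge0$, define
$$
(s_j,\eta_j,h_j)=
\begin{cases}
(2c_j-L,\ 0,\ L-c_j), & c_j\text{ central},\\[1ex]
\Big(s_0,\ \dfrac{(L-s_0)(2c_j-L-s_0)}{4Lc_j},\ \dfrac{\Gamma}{c_j}\Big), & \text{otherwise},
\end{cases}
\tag{1}
$$
and set $\boldsymbol\alpha^j=\boldsymbol\alpha[s_j,\eta_j]$. Note that $2c_j-L$ is a design location. For $c_j<0$, reflect the allocation of $-c_j$ and keep its values of $\eta$ and $h$. Finally, put
$$\boldsymbol\nu=\boldsymbol\alpha\Big[s_0,\frac{L-s_0}{2L}\Big],\qquad g_j(f)=h_jf'(c_j).$$

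**Lemma 1.** *(a) Every quadratic $e$ satisfies*
$$\|e\|^2_{\boldsymbol\alpha^j}\ge g_j(e)^2+2\eta_j(1-\eta_j)L^2e'(0)^2,\qquad \|e\|_{\boldsymbol\nu}^2\ge(\Gamma e'')^2.$$

*(b) There is a quadratic $p_j$ with $g_j(p_j)=1$ and $|p_j|\le1$ at all designs. It is convex if $c_j\ge0$. If $c_j$ is central, then $|p_j|=1$ exactly at the two support designs of $\boldsymbol\alpha^j$.*

This is the classical optimal design for estimating a slope (Elfving, 1952; Murty and Studden, 1972). It is also the rule of Brantley et al. (2013) and Gao et al. (2019), applied to the designs $j$ and $j+m$. If the whole budget follows $\boldsymbol\alpha^j$, the probability of ordering these two designs wrongly has rate $g_j(f)^2/(2\sigma^2)$.

The *key-comparison rate* is the smallest of these rates:
$$R^*(f)=\frac{d(f)^2}{2\sigma^2},\qquad d(f)=\min_{1\le j\le J}|g_j(f)|.\tag{2}$$
Unlike Gao et al. (2019), we leave out comparisons within the optimal subset, because they do not affect the selection.

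The following change of measure is a version of the arguments of Kaufmann et al. (2016) and Komiyama et al. (2022).

**Lemma 2.** *Fix a procedure and any mean function $f$ with a unique top-$m$ set. Let $\lambda_{n,1},\dots,\lambda_{n,n}$ be nonrandom, uniformly bounded functions on the designs. Let $\mathbb Q_n$ be the law of the experiment when replication $\tau$, taken at location $X_\tau$, has mean $\lambda_{n,\tau}(X_\tau)$. Put*
$$D_n(f)=\frac1n\sum_{\tau=1}^n\big(\lambda_{n,\tau}(X_\tau)-f(X_\tau)\big)^2.$$
*If $\mathbb Q_n\{\hat S\ne S_o(f),\ D_n(f)\le D\}$ is bounded away from zero along a sequence of budgets, then $\limsup-\frac1n\log PFS_n(f)\le D/(2\sigma^2)$ along that sequence.*

**Theorem 1.** *Let $f\in\mathcal F$.*

*(a) Every consistent procedure satisfies $\limsup_n-\frac1n\log PFS_n(f)\le R^*(f)$.*

*(b) Suppose that $f$ is interior and that the minimum in (2) occurs at a central switch point. Then the supremum of this upper limit over all consistent static procedures is strictly less than $R^*(f)$.*

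Part (b) includes static allocations chosen with knowledge of $f$. We call a procedure *uniformly optimal* if it attains $R^*(f)$ at every $f\in\mathcal F$.

### 2.3 Asymptotically optimal solution

Our procedure keeps a running quadratic estimate $y$, which need not be convex. The estimate determines an allocation $\boldsymbol\alpha(y)$ and casts a vote of weight $r(y)\ge0$ for the subset $S_{\hat k(y)}$. Ties are broken in any fixed way.

**Rule I.** If $y'(c_1)\ge0$, take $(\boldsymbol\alpha,\hat k,r)=(\boldsymbol\alpha^1,1,g_1(y))$. Otherwise, if $y'(c_J)\le0$, take $(\boldsymbol\alpha^J,J+1,-g_J(y))$.

**Rule II.** In the remaining case, $y$ is strictly convex with vertex $v\in(c_1,c_J)$. Choose $\hat k$ with $v\in[c_{\hat k-1},c_{\hat k}]$. Let $c_j$ be the nearer end of this interval, and let $u=|v-c_j|\le1/2$. With $\delta_j=6h_j/(7\Gamma)$, take
$$
\boldsymbol\alpha=\frac{\boldsymbol\alpha^j+\epsilon\boldsymbol\nu}{1+\epsilon},\qquad
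r=\Big(1-\frac{3u}4\Big)|g_j(y)|,\qquad
\epsilon=\begin{cases}0,& m\text{ small and }j\in\{1,J\},\\ 4\delta_ju^2,&\text{otherwise}.\end{cases}
\tag{3}
$$

Most of the budget thus goes to the estimated key comparison. A small share, quadratic in the distance from the switch point, measures the curvature.

Define $d_*(f)=\frac{t-2}{t+5}\,d(f)$ if $(t-1)/2\le m\le t-2$ and $f$ is not interior. In all other cases, define $d_*(f)=d(f)$.

**Lemma 3.** *Let $t\ge50$. For every quadratic $y$ and every $f\in\mathcal F$,*
$$
\|y-f\|^2_{\boldsymbol\alpha(y)}\ \ge\
\begin{cases}
d_*(f)^2-2d_*(f)\,r(y),&\hat k(y)=k(f),\\
d_*(f)^2+2d_*(f)\,r(y),&\hat k(y)\ne k(f).
\end{cases}
\tag{4}
$$

Lemma 3 is the main step. Summed over time, it says that the optimal subset can lose the vote only if the average squared estimation error is at least $d_*(f)^2$. This holds however the estimate wanders. We pair it with an estimator whose total squared error is bounded by the total squared noise, up to a lower-order term.

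**Theorem 2.** *Let $t\ge50$. The anytime procedure of Section 4 satisfies, for every $f\in\mathcal F$,*
$$PFS_n(f)\le\exp\Big\{-\frac{n\,d_*(f)^2}{2\sigma^2}+O(n^{2/3}\log n)\Big\},$$
*where the implied constant depends on $f$, $t$ and $\sigma$. In particular,*
$$-\lim_{n\to\infty}\frac1n\log PFS_n(f)=R^*(f)$$
*whenever $m\le t/2-1$, or $m=t-1$, or $f$ is interior. In the remaining case, the procedure attains $\big(\frac{t-2}{t+5}\big)^2R^*(f)$.*

## 3 Limits for Large Subsets and Nonconvex Responses

The subset size is small exactly when the outermost switch points are not central. Their optimal allocations then have three support designs and measure the curvature at no extra cost. Without this feature, uniform optimality fails.

**Theorem 3.** *If $t\ge3$ and $(t-1)/2\le m\le t-2$, no anytime procedure is uniformly optimal. Hence, for $t\ge50$, a uniformly optimal anytime procedure exists if and only if $m\le t/2-1$ or $m=t-1$.*

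The failure does not come from slack in the bound at non-interior $f$. Suppose $k(f)=1$. Use the static allocation $(1-\xi)\boldsymbol\alpha^1+\xi\boldsymbol\nu$ and compute the least squares fit $\hat f$. Select $S_k$ for the least $k$ with $\hat f'(c_k)>0$, or $S_{J+1}$ if there is none. This procedure is consistent, and by Lemma 1(a) it attains $(1-\xi)R^*(f)$. The case $k(f)=J+1$ is symmetric.

Uniform optimality also has a price outside the model, even when the budget is known.

**Theorem 4.** *Let a procedure be uniformly optimal on $\mathcal F$. Let $f$ be any mean function with a unique top-$m$ set that takes equal values at the two support designs of $\boldsymbol\alpha^j$, for some central $c_j$. Then $\frac1n\log PFS_n(f)\to0$. If $t\ge2m+3$, some strictly concave quadratic is such an $f$.*

## 4 Sequential Budget Allocation Algorithm

Let $\phi(x)=(1,x/L,x^2/L^2)^T$. The estimate is updated by the least-mean-squares (LMS) recursion.

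**INITIALIZE:** Set the vote totals $V_1,\dots,V_{J+1}$ to zero.

**LOOP:** For each stage $N=1,2,\dots$, reset $\theta\leftarrow0\in\mathbb R^3$ and perform the following round $N$ times.

- **ALLOCATE:** Let $y=\theta^T\phi$, and compute $\boldsymbol\alpha$, $\hat k$ and $r$ from Rules I and II. The support of $\boldsymbol\alpha$ has at most four designs. On this support, choose integers $n_i\ge N\alpha_i$ with sum $N+4$.
- **SIMULATE:** Run $n_i$ new replications at each support design $i$. Let $\bar Y_i$ be their mean.
- **UPDATE:** Set $V_{\hat k}\leftarrow V_{\hat k}+Nr$ and
$$\theta\leftarrow\theta+\frac1{3(N+4)}\sum_in_i\big(\bar Y_i-y(x_i)\big)\phi(x_i).$$

**SELECT:** When the budget runs out, discard any unfinished round and return a subset $S_k$ with the largest $V_k$.

## 5 Numerical Example

The following values are computed from the formulas above and involve no simulation. Let $t=101$, $m=5$, $\sigma=1$ and $f(x)=(x-10.2)^2/100$ on $\{-50,\dots,50\}$. The best designs are at $8,\dots,12$. The adjacent switch points $9.5$ and $10.5$ have $g_j(f)=-0.567$ and $0.237$.

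| Procedure | Tuned to $f$ | Rate of $PFS$ |
|---|---|---|
| Equal weights on $-50,0,50$, with least squares | no | $0.0196$ |
| Best consistent static procedure | yes | strictly less than $R^*(f)$ |
| Algorithm of Section 4 | no | $R^*(f)\approx0.0281$ |

The key-comparison allocation splits the budget between the locations $-29$ and $50$, so on its own it cannot identify the subset. At $y=f$, Rule II moves $1.9\%$ of the budget to $\boldsymbol\nu$. We do not claim that the margin over the tuned static procedure is large. The gain is that the upper bound is reached without knowing $f$.

## 6 Conclusions

For convex quadratics on $t\ge50$ equally spaced designs with common normal noise, the key-comparison rate is the exact optimal rate of top-$m$ selection. A single anytime procedure attains it on all instances precisely when $m\le t/2-1$ or $m=t-1$.

The constant 50 has not been optimized. We have not treated unequal spacings or partitioned domains. It also remains open whether knowing the budget restores uniform optimality for $(t-1)/2\le m\le t-2$.

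# Supplement

## Proof of Lemma 1

By reflection, assume $c_j\ge0$.

(a) Put $\bar e=\eta e(-L)+(1-\eta)e(L)$ and
$$G(e)=\frac{\bar e-e(s)}2=\frac{(1-2\eta)L-s}{2}\,e'(0)+\frac{L^2-s^2}{4}\,e''.$$
Then
$$\|e\|^2_{\boldsymbol\alpha[s,\eta]}=\frac{\bar e^2+e(s)^2}2+\frac{\eta(1-\eta)}2\big(e(L)-e(-L)\big)^2\ge G(e)^2+2\eta(1-\eta)L^2e'(0)^2.$$
Substituting (1) gives $G=g_j$. Substituting the parameters of $\boldsymbol\nu$ gives $G(e)=\Gamma e''$.

(b) If $c_j$ is not central, take $p_j=2(x^2-s_0^2)/(L^2-s_0^2)-1$. If it is central, take the convex quadratic with vertex $s_j-1/4$ that satisfies $p_j(s_j)=-1$ and $p_j(L)=1$. Since $s_j\le0$, the unique design nearest to this vertex is $s_j$ and the unique farthest is $L$. In both cases $G(p_j)=1$. ∎

We will use two consequences. First, $|g_i(p_j)|\le\|p_j\|_{\boldsymbol\alpha^i}\le1$ for all $i$. Second, for central $c_j$ there is $\zeta>0$ such that $p_j^2\le1-\zeta$ at all designs outside the support of $\boldsymbol\alpha^j$.

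## Proof of Lemma 2

The log likelihood ratio of $\mathbb Q_n$ with respect to $\Pr_f$ is $nD_n(f)/(2\sigma^2)+M_n$. Under $\mathbb Q_n$, the term $M_n$ is a sum of martingale differences and has variance $O(n)$. By Chebyshev's inequality, the event
$$E=\{\hat S\ne S_o(f),\ D_n(f)\le D,\ M_n\le n^{2/3}\}$$
still has $\mathbb Q_n$-probability bounded away from zero for large $n$ in the sequence. The claim follows from
$$PFS_n(f)\ge\mathbb Q_n(E)\exp\{-nD/(2\sigma^2)-n^{2/3}\}.\qquad∎$$

## Proof of Theorem 1

(a) By reflection, assume $k=k(f)\ge2$. Let $j$ attain the minimum in (2). If $k=J+1$, we may take $j=J$, because $J$ minimizes both $h_i$ and $|f'(c_i)|$. Put $f^\circ=f-g_j(f)p_j$, which has zero slope at $c_j$.

The function $f^\circ$ is convex. If $k=J+1$, it equals $f+d(f)p_J$. If $f$ is interior, then $|g_i(p_j)|\le1$ gives $g_{k-1}(f^\circ)\le0\le g_k(f^\circ)$.

For $\xi>0$, the two functions $f^\circ+\xi(x-c_j\pm1/2)^2$ lie in $\mathcal F$ and have optimal subsets $S_j$ and $S_{j+1}$. Let $\lambda$ be one of them whose optimal subset differs from $S_o(f)$. Under $\lambda$, a consistent procedure has $\hat S\ne S_o(f)$ with probability tending to one. Apply Lemma 2 with $\lambda_{n,\tau}=\lambda$ and $D=\max_i(\lambda(x_i)-f(x_i))^2$. As $\xi\to0$, this $D$ tends to $d(f)^2$.

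(b) Take $c_j$ central, and let $\pi$ be the limiting share of the budget spent outside the support of $\boldsymbol\alpha^j$. The argument above bounds $2\sigma^2$ times the upper limit by $d(f)^2(1-\zeta\pi)$.

Let $\ell$ be the linear function that agrees with $f$ at the two support designs. Since $g_j(\ell)=g_j(f)\ne0$, it lies in $\mathcal F$. It is not interior, so $S_o(\ell)\ne S_o(f)$. Lemma 2 gives the second bound $M\pi$, where $M=\max_i(\ell(x_i)-f(x_i))^2$. Finally,
$$\max_{0\le\pi\le1}\min\{d(f)^2(1-\zeta\pi),\,M\pi\}<d(f)^2.\qquad∎$$

## Proof of Lemma 3

Write $d=d(f)$, $d_*=d_*(f)$, $r=r(y)$ and $Q=\|y-f\|^2_{\boldsymbol\alpha(y)}$. Recall that $L\ge49/2$.

**Step 1: estimates on the grid.** Let $b=(L+s_0)/2$. Define $h(c)=L-|c|$ for $|c|\le b$ and $h(c)=\Gamma/|c|$ for $|c|\ge b$. This function is continuous and decreasing in $|c|$. Since $2|c_j|-L$ is a design location, $c_j$ is central exactly when $|c_j|\le b$. Hence $h_j=h(c_j)$.

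We have $|(\log h)'|\le1/b\le1/12$ and $c_J\le L-1/2$. We also have $L/\Gamma\le4/(L-1/2)$. Therefore
$$
\frac{h_i}{h_{i\pm1}}\ge\frac{11}{12},\qquad \frac L4\le h_J\le h_i\le L,\qquad \frac{h_i}\Gamma\le\frac8{t-2}\le\frac16.
\tag{5}
$$
In particular, $\delta_i\le1/7$ and $1+\delta_i\le(t+5)/(t-2)$.

Suppose $m$ is small, so that $c_J\ge L/2+1/4$. On $[c_{J-1},c_J]$, the derivative of $1/h$ is either $1/\Gamma$ or $(L-c)^{-2}\ge4/(L+3/2)^2$. Since $4\Gamma/(L+3/2)^2\ge24\cdot25/26^2>6/7$, we get
$$\frac1{h_J}-\frac1{h_{J-1}}\ge\frac6{7\Gamma}\qquad(m\text{ small}).\tag{6}$$

If $f$ is interior, then $f''=|f'(c_{k(f)-1})|+|f'(c_{k(f)})|$. Thus (5) gives
$$h_if''\ge|g_i(f)|+\tfrac{11}{12}d\ge\tfrac{23}{12}d,\qquad i\in\{k(f)-1,\,k(f)\}.\tag{7}$$

**Step 2: Rule I.** Suppose $\hat k=1$; the other case is symmetric. Lemma 1 gives $Q\ge(g_1(f)-r)^2$. If $k(f)\ne1$, then $g_1(f)\le-d_*$, so $Q\ge(d_*+r)^2$. If $k(f)=1$, then $g_1(f)\ge d_*$, so $Q\ge\max(d_*-r,0)^2\ge d_*^2-2d_*r$.

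**Step 3: normalization for Rule II.** Here $J\ge2$. If $u=0$, then $\epsilon=r=0$ and $Q\ge g_j(f)^2\ge d^2$, as required. Assume $u>0$.

Inequality (4) is homogeneous in $(y,f)$, so we scale both to make $h_jy''=1$. Then $|g_j(y)|=u$ and $r=u-\frac34u^2$, so $u\le2r\le1$. Put
$$\delta=\delta_j,\qquad P=h_jf''\ge0,\qquad A=\operatorname{sign}(g_j(y))\,g_j(f).$$
Since $\hat k\in\{j,j+1\}$, there are three possibilities for $f$.

- *Same:* $k(f)=\hat k$. Then $f$ is interior and $A\ge d$.
- *Opposite:* $\{k(f),\hat k\}=\{j,j+1\}$. Then $A\le-d$.
- *Remote:* $k(f)\notin\{j,j+1\}$.

In the same case, (4) is trivial if $d\le2r$, so we assume $d>2r\ge u$ there. The first two cases then give
$$
\begin{aligned}
(A-u)^2&\ge(d-u)^2=d^2-2dr+u^2\big(1-\tfrac32d\big)&&\text{(same)},\\
(A-u)^2&\ge(d+u)^2=d^2+2dr+u^2\big(1+\tfrac32d\big)&&\text{(opposite)}.
\end{aligned}
\tag{8}
$$
Call $j$ *exceptional* if $m$ is small and $j\in\{1,J\}$.

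**Step 4: a bound for remote $f$.** We claim that
$$
|A|\ge\tfrac67P+(1+\delta)d_*\ \text{ if $j$ is not exceptional},\qquad |A|\ge\tfrac67P+d\ \text{ if it is}.
\tag{9}
$$
Let $i=k(f)$ if $k(f)<j$, and $i=k(f)-1$ otherwise. Then $i\ne j$, and $|f'|$ increases linearly from $c_i$ to $c_j$. So for every $l$ from $i$ to $j$,
$$|A|\ge|j-l|P+(h_j/h_l)d.$$

Suppose $f$ is interior. By (7), $P\ge\frac{23}{12}(h_j/h_i)d$. If $|i-j|=1$, then
$$|A|-\tfrac67P\ge\tfrac{11}{12}\big(1+\tfrac{23}{84}\big)d>\tfrac87d.$$
If $|i-j|\ge2$, take $|j-l|=2$ and use $h_j/h_i\ge1/4$ to get
$$|A|-\tfrac67P\ge\big(\tfrac87\cdot\tfrac{23}{48}+\tfrac{121}{144}\big)d>\tfrac87d.$$
Both imply (9), because $\delta\le1/7$.

Suppose $f$ is not interior. Then $h_i=h_J$, so $|A|\ge P+(h_j/h_J)d\ge P+d$. This proves (9) when $j$ is exceptional. It also proves (9) when $m$ is not small, since then $d\ge(1+\delta)d_*$. If $m$ is small and $1<j<J$, then $h_j\ge h_{J-1}$, and (6) gives
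$$\frac{h_j}{h_J}=1+h_j\Big(\frac1{h_J}-\frac1{h_j}\Big)\ge1+\delta.$$
This completes the proof of (9).

**Step 5: $j$ is not exceptional.** Here $\epsilon=4\delta u^2\le\min(\delta,\frac47u^2)$. Lemma 1(a) and (3) give
$$(1+\epsilon)Q\ge T:=(A-u)^2+Ku^2(P-1)^2,\qquad K=\frac{144}{49\delta}\ge20.\tag{10}$$

*Same, or opposite with $f$ interior.* By (7), $d\le\frac{12}{23}P$. Hence
$$\tfrac32d+\tfrac47d^2\le0.79P+0.16P^2\le1+20(P-1)^2.$$
The last inequality holds because, with $z=P-1$, the difference $0.05-1.11z+19.84z^2$ has negative discriminant. Combining this with (8), the same case gives
$$T\ge d^2-2dr+\tfrac47u^2d^2\ge(1+\epsilon)(d^2-2dr).$$
Since $2r\le1$, the opposite case gives
$$T\ge d^2+2dr+\tfrac47u^2(d^2+d)\ge(1+\epsilon)(d^2+2dr).$$

*Opposite with $f$ not interior.* Then $j\in\{1,J\}$, so $m$ is not small and $d\ge(1+\delta)d_*$. Thus
$$T\ge\big((1+\delta)d_*+u\big)^2\ge(1+\epsilon)(d_*^2+2d_*r).$$

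*Remote.* Put $\omega=u+(1+\delta)r$. Since $\delta\le1/7$, we have $\omega\le\frac37u(5-2u)\le\frac67$. By (9) and $P\ge0$,
$$|A-u|+\omega(1-P)\ge(1+\delta)d_*-u+\omega=(1+\delta)(d_*+r).$$
The Cauchy–Schwarz inequality and (10) give
$$(1+\delta)^2(d_*+r)^2\le T\Big(1+\frac{\omega^2}{Ku^2}\Big)\le Q\,(1+4\delta u^2)\Big(1+\frac{\delta(5-2u)^2}{16}\Big).$$
The convex function $4u^2+(5-2u)^2/16$ is at most $2$ at both ends of $[0,1/2]$, and hence throughout. By the inequality of arithmetic and geometric means, the product of the last two factors is at most $(1+\delta)^2$. Therefore $Q\ge(d_*+r)^2$.

**Step 6: $j$ is exceptional.** By reflection, take $j=J$. Then $d_*=d$, $\boldsymbol\alpha(y)=\boldsymbol\alpha^J$ and $A=g_J(f)$. Put
$$c=c_J,\qquad q=1/c=h_J/\Gamma\le1/6,\qquad U=P-1-q(A-u).$$
For $e=f-y$, we have $h_Je'(0)=(A-u)-c(P-1)=-cU$.

Since $c$ is not central, $2c-L-s_0\ge1$. So (1) gives
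$$\frac1{4c}\le\eta_J\le\frac{(L-s_0)^2}{4L^2}\le\frac12,\qquad h_J\le\frac L2.$$
Hence $2\eta_J(1-\eta_J)L^2c^2/h_J^2\ge c$, and Lemma 1(a) yields
$$Q\ge(A-u)^2+U^2/q.\tag{11}$$

*Opposite.* The claim follows from (8) and (11).

*Same.* By (8), it suffices to show $U^2/q\ge u^2(\frac32d-1)$. This is clear if $d\le2/3$. Otherwise, (7) gives
$$U\ge(1-q)A+\tfrac{11}{12}d-1\ge\tfrac74d-1>\tfrac16\ge q,$$
so $U^2/q\ge U\ge\frac32d-1$.

*Remote.* Here $A>0$. Put $\omega=u+r\le13/16<6/7$. By (9),
$$(1-\omega q)(A-u)-\omega U=A-u+\omega(1-P)\ge d+r.$$
The Cauchy–Schwarz inequality and (11) give
$$(d+r)^2\le Q\big[(1-\omega q)^2+\omega^2q\big]\le Q\big[(1-\omega q)+\omega q\big]=Q.\qquad∎$$

## Proof of Theorem 2

We first derive the energy inequality for LMS (Hassibi et al., 1996) in the form we need. Write $f=\theta_f^T\phi$. In a round of stage $N$, put
$$\gamma=\frac1{3(N+4)},\qquad e_i=y(x_i)-f(x_i),\qquad z_i=\bar Y_i-y(x_i).$$
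The mean noise at design $i$ is $\bar\varepsilon_i=z_i+e_i$. Since $|\phi(x_i)|^2\le3$, the Cauchy–Schwarz inequality gives $|\sum n_iz_i\phi(x_i)|^2\le\gamma^{-1}\sum n_iz_i^2$. The updated vector $\theta^+$ therefore satisfies
$$|\theta^+-\theta_f|^2-|\theta-\theta_f|^2\le\gamma\sum_in_i(2z_ie_i+z_i^2)=\gamma\sum_in_i(\bar\varepsilon_i^2-e_i^2).$$

Let $B$ be the number of completed rounds and $\bar N$ the number of stages begun. Both are nonrandom, with $B=O(n^{2/3})$ and $\bar N=O(n^{1/3})$. Let $N_\kappa$ and $y_\kappa$ be the stage and the estimate of round $\kappa$. Sum the last inequality within each stage and use $n_i\ge N\alpha_i$. This gives
$$\sum_{\kappa=1}^BN_\kappa\|y_\kappa-f\|^2_{\boldsymbol\alpha(y_\kappa)}\le\sigma^2Z+C.\tag{12}$$
Here $Z$ is the sum of $\sum_in_i\bar\varepsilon_i^2/\sigma^2$ over the completed rounds, and $C=3|\theta_f|^2\sum_{N\le\bar N}(N+4)=O(n^{2/3})$.

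Let $W=\sum_\kappa N_\kappa=n-O(n^{2/3})$. By Lemma 3, the left side of (12) is at least
$$Wd_*^2+2d_*\Big(\sum_{k\ne k(f)}V_k-V_{k(f)}\Big).$$
On a false selection, some other subset has at least as many votes as the optimal one, so the bracket is nonnegative. A false selection thus implies $\sigma^2Z\ge Wd_*^2-C$.

Given the past, each round adds to $Z$ a chi-square variable with at most four degrees of freedom. Hence $\mathbb E\exp\{(1-1/n)Z/2\}\le n^{2B}$. Markov's inequality gives
$$PFS_n(f)\le n^{2B}\exp\Big\{-\Big(1-\frac1n\Big)\frac{Wd_*^2-C}{2\sigma^2}\Big\},$$
which is the stated bound. Since $d_*>0$ on $\mathcal F$, the procedure is consistent. Theorem 1(a) then gives the limit whenever $d_*(f)=d(f)$. ∎

## Proof of Theorem 3

We use the following construction here and in the next proof. For a central $c_j$, let
$$\lambda_a=(x-c_j)^2+\text{const}+a\,p_j,$$
so that $g_j(\lambda_a)=a$. By continuity, we can fix $a\in(0,1)$ such that, for all $0<\rho\le a$,
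$$\lambda_{\pm\rho}\in\mathcal F,\qquad d(\lambda_{\pm\rho})=\rho,\qquad k(\lambda_\rho)=j,\qquad k(\lambda_{-\rho})=j+1.$$
Let $\pi_n$ be the fraction of the first $n$ replications taken outside the support of $\boldsymbol\alpha^j$.

Under the hypothesis of the theorem, $J\ge2$ and $c_J$ is central. Take $j=J$, and suppose that an anytime procedure is uniformly optimal. It is then consistent.

*The procedure must sample outside the support.* Let $\ell$ be the linear function that agrees with $\lambda_0+p_J$ at the two support designs. Then $g_J(\ell)=1$, so $k(\ell)=1$ and $d(\ell)=1$.

Run the procedure under $\lambda_\rho$. With probability tending to one, it selects $S_J\ne S_o(\ell)$. Moreover, $D_n(\ell)\le(1-\rho)^2+M\pi_n$ for a constant $M>0$ that does not depend on $\rho$. If $\pi_n\le\rho/M$, then $D_n(\ell)\le1-\rho+\rho^2<1$. Lemma 2 and optimality at $\ell$ therefore force
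$$\Pr\nolimits_{\lambda_\rho}\{\pi_n>\rho/M\}\to1.\tag{13}$$

*This sampling is too costly.* Take the budget $2n$. Let the first $n$ replications have mean $\lambda_\rho$ and the last $n$ have mean $\lambda_{-\rho}$. Because the procedure is anytime, (13) applies to the first half. On the event in (13), for both signs,
$$D_{2n}(\lambda_{\pm a})\le\frac{(a\mp\rho)^2(1-\zeta\pi_n)+(a\pm\rho)^2}{2}\le a^2+\rho^2-\frac{\zeta(a-\rho)^2\rho}{2M}.$$
For small fixed $\rho$, the right side is less than $a^2$. By Lemma 2 and optimality at $\lambda_a$ and $\lambda_{-a}$, both $\mathbb Q_{2n}\{\hat S\ne S_J\}$ and $\mathbb Q_{2n}\{\hat S\ne S_{J+1}\}$ tend to zero. This is impossible.

The second assertion follows by combining the first with Theorem 2. ∎

## Proof of Theorem 4

The two support designs are symmetric about $c_j$. We can therefore choose the constant in $\lambda_0$ so that $\lambda_0=f$ at both. At least one of $S_j$ and $S_{j+1}$ differs from $S_o(f)$. Suppose that $S_j$ does; otherwise reverse the signs of $a$ and $\rho$ below.

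Under $\lambda_\rho$, the procedure selects $S_j$ with probability tending to one, and
$$D_n(\lambda_{-a})\le(a+\rho)^2(1-\zeta\pi_n)\le a^2+3\rho-\zeta a^2\pi_n.$$
By Lemma 2 and optimality at $\lambda_{-a}$, we have $\pi_n\le4\rho/(\zeta a^2)$ with probability tending to one. On that event, $D_n(f)\le M'\rho$ for a constant $M'$ that does not depend on $\rho$. Applying Lemma 2 to $f$ and letting $\rho\to0$ proves the first assertion.

If $t\ge2m+3$, the interval $((m-1)/2,\,L/2]$ has length at least one and lies in $[0,c_J]$. It therefore contains a central switch point $c_j$. The function $f=-(x-c_j)^2$ takes equal values at the two support designs. Since $c_j-x_m>L-c_j$, its top-$m$ set is uniquely $S_1$. ∎
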